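# Approximate Sufficiency of SimCLR without a Well-Specified Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Mei bound the information lost by a SimCLR encoder by a generalization error plus an approximation error, which is measured against the log density ratio of the two views. When both views share one encoder, this approximation error can have a positive floor that no encoder class removes. We show that the floor can be dropped. The sufficiency of an encoder is controlled by the square root of its excess risk over the best *encoder*, uniformly in the batch size. For linear links and parametric classes, this gives an $\widetilde O(n^{-1/2})$ bound under misspecification. It also gives consistency for every augmentation scheme with finite $\chi^2$-mutual information. Matching examples show that the square root and the exponent of $n$ are optimal. We also determine, up to constants, the worst-case downstream regression excess risk for given sufficiency and augmentation error. The end-to-end rate improves from $n^{-1/4}$ to the minimax rate $n^{-1/2}$, with coefficient one on the augmentation error.

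## 1 Introduction

Contrastive learning is a standard way to obtain representations from unlabeled data. In SimCLR [CKNH20], each sample is randomly augmented twice, and a single encoder $f$ is applied to both views. The encoder is trained so that the score $\langle f(z),f(z')\rangle$ identifies the matching view within a batch.

Lin and Mei [LM25], building on [OLCM25], explain this procedure through the *sufficiency* of $f$: the information about $z'$ that is lost when $z$ is replaced by $f(z)$. Their Theorem 1 bounds the sufficiency of the empirical risk minimizer (ERM) through its excess risk over the optimal score $\log r$, where $r$ is the density ratio of the views. Their Theorems 2 and 3 convert sufficiency into downstream guarantees.

The score $\langle f(z),f(z')\rangle$ is positive semidefinite, whereas $\log r$ need not be, even up to an additive constant. In that case their bound stays away from zero for every encoder class and sample size. This already happens for a random shift on five points (Section 5.1). Their theorem therefore leaves open whether SimCLR learns a sufficient representation in general.

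We answer this question and strengthen [LM25] in three ways.

1. We replace the best score by the best encoder as the benchmark in the sufficiency bound (Theorem 1). We also prove consistency without assuming that the density ratio is bounded or realizable (Theorem 2).
2. We obtain downstream bounds that are linear in the sufficiency rather than in its square root. We also obtain bounds with coefficient one on the augmentation error (Theorems 3 and 4).
3. We prove matching lower bounds for the sufficiency of the ERM and for downstream regression (Theorems 5 and 6).

Section 2 discusses earlier work. Section 3 introduces the main tool, the residual kernel. Section 4 states the upper bounds and Section 5 gives the examples. All proofs are in the appendices.

## 2 Related work

**Sufficiency and excess contrastive risk.** The InfoNCE loss and its optimal score are due to [OLV18]. Approximate sufficiency was defined in [OLCM25] and developed for data augmentation in [LM25]. More recently, [LWYY26] proved calibration for retrieval, and [Whi26] proved generalization bounds that are stable in the number of negatives. The calibration inequalities of [OLCM25, LM25, LWYY26] all use the excess risk over the best score. In [LZYZ26], this excess is shown to vanish for rich classes of *two separate* encoders. Section 5.1 shows that this fails for a shared encoder. Sufficient conditions for a shared encoder to represent $\log r$ appear in [HCWI24].

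**Operator methods.** That $r$ itself is a positive semidefinite kernel underlies the spectral contrastive loss [HWGM21] and is made explicit in [JEM23]. Predicting a label by way of the second view, which is one step in the proof of Theorem 3, comes from [TKH21].

**Borrowed techniques.** Testing the optimality of a factorization by appending columns is familiar from low-rank semidefinite programming [BM03]. Localization through convexity follows [BJM06]. Our concentration step combines the exponential Efron–Stein inequality [BLM03] with Hoeffding's splitting of a U-statistic [Hoe63]. The new step is the choice of the appended features. Their first-order effect on the finite-batch loss has a definite sign, however misspecified the score is.

## 3 Approximate sufficiency and the residual kernel

Let $x$ be a sample, and let $z,z'$ be two views that are i.i.d. given $x$. Write $P$ for the law of $z$ and $\mathbb E_\otimes$ for expectation under $P\otimes P$. We assume that $(z,z')$ has a density $r\in L^2(P\otimes P)$ with respect to $P\otimes P$. Unmarked norms are $L^2$ norms. We identify kernels with integral operators on $L^2(P)$, so the norm of a kernel is its Hilbert–Schmidt norm. An *encoder* is a bounded measurable map from views to $\mathbb R^p$, for some finite $p$.

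Put $A\varphi(x)=\mathbb E[\varphi(z)\mid x]$, so that $A^*h(z)=\mathbb E[h(x)\mid z]$. The operator $T=A^*A$ has kernel $r$ and is positive semidefinite (PSD). For an encoder $f$, let $\Pi\varphi=\varphi-\mathbb E[\varphi\mid f]$ and $\bar r=\mathbb E_\otimes[r\mid f(z),z']$.

**Definition 1 (Approximate sufficiency [OLCM25, LM25]).**
$$\mathrm{Suff}_{\rm kl}(f)=I(z;z')-I(f(z);z')=\mathbb E_\otimes[r\log(r/\bar r)],\qquad \mathrm{Suff}_{\chi^2}(f)=\tfrac12\|r-\bar r\|^2=\tfrac12\|\Pi T\|^2 .$$

**Definition 2 (Residual kernel).** The residual kernel $c_f$ is the kernel of $\Pi T\Pi$, and $\mathrm{Res}(f)=\|c_f\|$.

Thus $c_f$ describes the dependence between the discarded parts of the two views. It is PSD, so additional encoder coordinates can approximate it. It also controls the quantities of interest.

**Lemma 1 (Properties of the residual).** *For every encoder $f$:*

*(a)* $\mathrm{Res}(f)^2\le 2\,\mathrm{Suff}_{\chi^2}(f)\le\|r\|\,\mathrm{Res}(f)$.

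*(b) If $1/B\le r\le B$, then* $B^{-1}\mathrm{Suff}_{\chi^2}(f)\le \mathrm{Suff}_{\rm kl}(f)\le B\,\mathrm{Suff}_{\chi^2}(f)\le B^{3/2}\mathrm{Res}(f)$.

*(c)* $\|\Pi A^*h\|^2\le \mathrm{Res}(f)\operatorname{Var}h(x)$ *for every square-integrable $h$.*

See Appendix A for the proof. Our main result can be previewed as follows.

**Theorem (Informal).** *If no encoder has SimCLR risk more than $\Delta$ below that of $f$, then the sufficiency of $f$ and its downstream excess risk are both $O(\sqrt\Delta)$.*

## 4 Statistical properties of SimCLR under misspecification

### 4.1 Setup and sufficiency of the ERM

Given a link $\tau$, an encoder has score $S_f(z,z')=\tau(\langle f(z),f(z')\rangle)$. For a batch of $K\ge2$ i.i.d. pairs $(z_j,z_j')$ and a symmetric score $S$, write $S_{jl}=S(z_j,z'_l)$ and
$$L(S)=\sum_{j=1}^K\Big[-S_{jj}+\tfrac12\log\sum_{l=1}^K e^{S_{jl}}+\tfrac12\log\sum_{l=1}^K e^{S_{lj}}\Big].$$
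The empirical risk $\widehat R(S)$ is the sum of $L(S)$ over $n/K$ independent batches, divided by $n$. By symmetry, its mean is
$$R(S)=\mathbb E\Big[-S_{11}+\log\sum_{j=1}^K e^{S_{1j}}\Big].\tag{1}$$
Let $\hat f$ minimize $\widehat R(S_f)$ over a class $\mathcal F$ of encoders into $\mathbb R^p$. This is the estimator of [LM25].

**Assumption 1 (Bounded score).** Both $r$ and $e^{S_f}$, for all $f\in\mathcal F$, take values in $[1/B,B]$.

**Assumption 2 (Smooth increasing link).** We have $|\tau(0)|\le B_\tau$ and $1/B_\tau\le\tau'\le B_\tau$, and $\tau'$ is $B_\tau$-Lipschitz.

Assumption 1 is that of [LM25]. Assumption 2 adds to their condition that the link is smooth and increasing. It covers the linear link $\tau(s)=\kappa s$, $\kappa>0$, used by SimCLR. Unless stated otherwise, $C$ denotes a constant that is polynomial in $B$ and $B_\tau$ and depends on nothing else.

The score $\log r$ minimizes (1), because its softmax is the posterior law of the index of the matching view [OLV18]. Define
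$$R_{\rm enc}=\inf_{\text{encoders }g}R(S_g),\qquad \Delta(f)=R(S_f)-R_{\rm enc},\qquad \Phi=R_{\rm enc}-R(\log r).$$
The infimum runs over all output dimensions. We call $\Phi\ge0$ the *floor*; it does not depend on $\mathcal F$. Let $N(u)$ be the $u$-covering number of $\mathcal F$ in the norm $\|f\|_{2,\infty}=\sup_z|f(z)|$, and set
$$\mathrm{app}=\inf_{f\in\mathcal F}\Delta(f),\qquad \gamma_n=\inf_{u>0}\Big\{u^2+\frac{\log N(u)}n+\frac1{\sqrt n}\int_0^u\!\sqrt{\log N(v)}\,dv\Big\}+\frac{\log(2/\delta)}n .$$
With $J=\int_0^\infty\sqrt{\log N(v)}\,dv$, Theorem 1 of [LM25] states that, with probability at least $1-\delta$,
$$\mathrm{Suff}_{\rm kl}(\hat f)\le\Big(1+\frac CK\Big)\Big[C\,\frac{J+\sqrt{\log(1/\delta)}}{\sqrt n}+\mathrm{app}+\Phi\Big].\tag{2}$$

**Theorem 1 (Sufficiency bound without the floor).** *Under Assumptions 1 and 2, for every $K\ge 2$, with probability at least $1-\delta$,*
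$$\mathrm{Suff}_{\rm kl}(\hat f)\le C\min\big\{\sqrt{\mathcal E},\ \mathcal E+\Phi\big\}\qquad\text{and}\qquad\mathrm{Res}(\hat f)\le C\sqrt{\mathcal E},$$
*where*
$$\mathcal E=\begin{cases}\mathrm{app}+\gamma_n&\text{if $\tau$ is affine},\\ \mathrm{app}+\gamma_n+\sqrt{\gamma_n\Phi}&\text{otherwise.}\end{cases}$$

The proof is in Appendix B.4. Taking $u^2=J/\sqrt n$ gives $\gamma_n\le 3J/\sqrt n+\log(2/\delta)/n$. The second entry of the minimum therefore recovers (2), with $C$ in place of the leading factor $1+C/K$.

The improvement is the first entry, which tends to zero with $\mathrm{app}$ and $\gamma_n$ whatever the floor is. Suppose, for example, that $\log N(u)\le d\log(1+D/u)$ with $d\ge1$ and that the link is linear. Taking $u=n^{-1/2}$ gives
$$\mathrm{Suff}_{\rm kl}(\hat f)\le C\Big[\sqrt{\mathrm{app}}+\sqrt{\frac{d\log(2+Dn)+\log(2/\delta)}{n}}\Big].$$
For a nonlinear link with $\Phi>0$, the statistical term we obtain is only $\widetilde O(n^{-1/4})$.

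**Why is misspecification harmless?** Append to $f$ coordinates whose Gram kernel is $t\,c_f$. They have conditional mean zero given $f$, so to first order in $t$ the negative pairs do not see them. The positive pairs gain an amount of order $t\|c_f\|^2$. Hence an insufficient encoder can always be improved. Quantitatively:

**Proposition 1 (Calibration against the best encoder).** *Under Assumptions 1 and 2, $\mathrm{Res}(f)^2\le C\Delta(f)$ for all $f\in\mathcal F$ and $K\ge2$.*

The proof is in Appendix B.2.

### 4.2 Consistency without boundedness

Driving $\mathrm{app}$ to zero may require increasingly large scores, and then $C$ grows. The next result needs no common bound on the scores and no pointwise bound on $r$.

**Theorem 2 (Consistency of SimCLR).** *Let $\tau(s)=\kappa s$ with $\kappa>0$, and assume only that $r\in L^2(P\otimes P)$.*

*(a) For every $\varepsilon>0$ there is $\Delta_0>0$, depending only on $\varepsilon$ and the law of $(z,z')$, such that for every $K\ge2$ and every encoder $f$,*
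$$\Delta(f)\le\Delta_0\quad\Longrightarrow\quad \mathrm{Suff}_{\rm kl}(f)+\mathrm{Res}(f)\le\varepsilon .$$

*(b) Fix $K$. Let $\mathcal F_n$ be increasing finite sets of encoders with scores bounded by $L_n$, where $L_n^2\log(2|\mathcal F_n|)/n\to0$. Suppose that every encoder is the limit in $P$-probability of a uniformly bounded sequence from $\bigcup_n\mathcal F_n$. Then the ERM over $\mathcal F_n$ satisfies $\mathrm{Suff}_{\rm kl}(\hat f)+\mathrm{Res}(\hat f)\to0$ in probability.*

The proof is in Appendix B.5. On $\mathbb R^d$, a slow enumeration of clipped ReLU networks with rational weights and arbitrary output dimension satisfies (b) for all $P$ at once. The theorem covers, for instance, Gaussian data with additive Gaussian noise, where Assumption 1 fails.

### 4.3 Downstream performance of the encoder

**Regression.** For a square-integrable target $h_\star$, put $m(z)=\mathbb E[h_\star(x)\mid z]$ and
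$$\epsilon=\mathbb E\big(m(z)-h_\star(x)\big)^2,\qquad \mathcal R(f)=\min_{\mathsf h}\mathbb E\big(\mathsf h(f(z))-h_\star(x)\big)^2 .$$
The augmentation error $\epsilon$ is the least risk of any predictor based on a view. If $|m|\le B_h$, Theorem 2 of [LM25] and the remark following it give $\mathcal R(f)\le c\,(\epsilon+B_h^2\sqrt{\mathrm{Suff}_{\rm kl}(f)})$ for an absolute constant $c$.

**Theorem 3 (Excess risk in regression).** *For every encoder $f$:*

*(a) If $|m|\le B_h$ and $s=2B_h^2\,\mathrm{Suff}_{\rm kl}(f)$, then*
$$\mathcal R(f)\le\epsilon+4\max\{s,\ \epsilon^{2/3}s^{1/3}\}\le4(\epsilon+s).$$

*(b)* $\mathcal R(f)\le\epsilon+\mathrm{Res}(f)\operatorname{Var}h_\star(x)$.

The proof is in Appendix B.6. Combining (b) with Theorem 1 gives the following.

**Corollary 1 (End-to-end bound).** *Under Assumptions 1 and 2 with an affine link, with probability at least $1-\delta$, simultaneously for all square-integrable targets,*
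$$\mathcal R(\hat f)\le\epsilon+C\operatorname{Var}h_\star(x)\sqrt{\mathrm{app}+\gamma_n}.$$

For a finite class with $\mathrm{app}=0$, this is $\epsilon+O(n^{-1/2})$. The corresponding bound from [LM25] is $c\,\epsilon+O(\sqrt\Phi+n^{-1/4})$.

**Classification.** Let $y$ be a label with finitely many values, independent of the views given $x$. Write $\pi(x)$ and $m(z)$ for its conditional laws given $x$ and given $z$. With $D_\alpha$ the Rényi divergence, define
$$\mathcal R^{\rm cls}(f)=\min_{\mathsf h}\mathbb E\,\mathrm{KL}\big(\pi(x)\,\|\,\mathsf h(f(z))\big),\qquad \epsilon^{\rm cls}=\mathbb E\big[D_2(\pi(x)\|m(z))+D_2(m(z)\|\pi(x))\big].$$

**Theorem 4 (Excess risk in classification).** *If every entry of $m(z)$ is at least $e^{-b}$, then*
$$\mathcal R^{\rm cls}(f)\le\min\Big\{8\epsilon^{\rm cls}+2b\,\mathrm{Suff}_{\rm kl}(f),\ \ \mathbb E\,\mathrm{KL}(\pi(x)\|m(z))+e^b\,\mathrm{Res}(f)\Big\}.$$

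The proof is in Appendix B.7. The first entry removes the square root from Theorem 3 of [LM25]. The second shows that the risk approaches that of the best predictor based on a view.

## 5 Examples

All examples use finite spaces. Every Markov kernel between finite sets is induced by a random map, so they fit the transformation model of [LM25].

### 5.1 A random shift with a positive floor

Let $x$ be uniform on $\mathbb Z_5$. The view is $y=x+e$, where $e$ is independent of $x$ with law
$$q(e)=\tfrac1{\sqrt5}\mathbf 1\{e=\pm1\}+\tfrac15\big(1-\tfrac2{\sqrt5}\big).$$
The density ratio $r_0(y-y')$ equals $11/5$, $1/5$ and $6/5$ at differences $0$, $\pm1$ and $\pm2$, respectively.

**Proposition 2 (Positive floor).** *In this model, $\Phi\ge 1/(800\cdot9^5)$ for every $K\ge2$ and every link $\tau(s)=\kappa s$ with $\kappa>0$.*

See Appendix C.1. Thus (2) cannot tend to zero here for any sequence of classes, sample sizes and batch sizes.

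### 5.2 Sharpness of the sufficiency bound

Adding one weakly informative bit to each view gives the following lower bounds.

**Theorem 5 (Both square roots are necessary).** *Fix $K\ge2$ and $\tau(s)=s$. There are constants $B,c>0$, depending only on $K$, such that the following occur in models satisfying Assumption 1.*

*(a) There are models and encoders $f$ with $\Delta(f)>0$ arbitrarily small and $\mathrm{Suff}_{\rm kl}(f)\ge c\sqrt{\Delta(f)}$.*

*(b) For every large multiple $n$ of $K$, there are a model and a two-element class with $\mathrm{app}=0$ such that $\mathrm{Suff}_{\rm kl}(\hat f)\ge c/\sqrt n$ with probability at least $1/3$.*

The proof is in Appendix C.2. Part (a), with $\mathcal F=\{f\}$, matches the term $\sqrt{\mathrm{app}}$ in Theorem 1. Part (b) matches $\sqrt{\gamma_n}$.

### 5.3 Sharpness of the regression bounds

**Theorem 6 (Downstream lower bounds).**

*(a) For all $\epsilon_0,s_0\in(0,1/2]$ there are a model, a target with $|h_\star|\le1$ and an encoder $f$ such that $\epsilon\le\epsilon_0$, $\mathrm{Suff}_{\rm kl}(f)\le s_0$ and*
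$$\mathcal R(f)-\epsilon\ge\tfrac12\max\{s_0,\ \epsilon_0^{2/3}s_0^{1/3}\}.$$

*(b) Let $\tau(s)=s$. For every $n$ there are a two-element class $\mathcal F$ and two models, each with $B=2$, $\mathrm{app}=\Phi=0$ and a target of unit variance, with the following property. Any rule that selects $\hat f\in\mathcal F$ from $n$ pairs has $\mathcal R(\hat f)-\epsilon\ge1/(4\sqrt n)$ with probability at least $1/4$ in one of the two models.*

The proof is in Appendix C.3. Part (a) matches Theorem 3(a) up to an absolute constant. Part (b) matches the rate in Corollary 1.

## 6 Conclusion

SimCLR learns a sufficient representation even when its score cannot approximate the log density ratio. The reason is that the dependence discarded by an encoder is itself a PSD kernel, and appending it lowers the loss.

Several questions remain. We have not optimized the dependence on $B$, and we do not know the optimal rate for nonlinear links. Our benchmark allows any dimension and norm, so $\mathrm{app}$ need not vanish when the dimension is fixed, or when embeddings are normalized at a fixed temperature.

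## Appendix A. Properties of the residual kernel

**Proof of Lemma 1.** (a) Since $\Pi$ is an orthogonal projection, $\|\Pi T\Pi\|\le\|\Pi T\|$. For $X=\Pi T^{1/2}$,
$$\|\Pi T\|^2=\operatorname{tr}(X^*X\,T)\le\|X^*X\|\,\|T\|=\|XX^*\|\,\|T\|=\mathrm{Res}(f)\,\|r\|.$$

(b) $\mathrm{Suff}_{\rm kl}(f)$ is the mean Bregman divergence of $t\log t$ between $r$ and $\bar r$. On $[1/B,B]$, the second derivative of $t\log t$ lies in $[1/B,B]$. This gives the first two inequalities. The last follows from (a) and $\|r\|^2\le B\,\mathbb E_\otimes r=B$.

(c) We have $\Pi A^*1=0$ and $\|\Pi A^*\|_{\rm op}^2=\|\Pi T\Pi\|_{\rm op}\le\mathrm{Res}(f)$. ∎

**Lemma 2 (Realizing PSD kernels).** *Let $k\in L^2(P\otimes P)$ be PSD. There are encoders $g_i$ whose Gram kernels $\langle g_i(z),g_i(z')\rangle$ converge to $k$ in $L^2$. If $k$ is bounded, these kernels are bounded by $\|k\|_\infty$.*

*Proof.* The kernel $k$ is $\mathcal A\otimes\mathcal A$-measurable for some countably generated $\sigma$-field $\mathcal A$. Take finite $\sigma$-fields $\mathcal A_i\uparrow\mathcal A$. By martingale convergence, $\mathbb E_\otimes[k\mid\mathcal A_i\otimes\mathcal A_i]\to k$ in $L^2$. On the cells of positive mass, this conditional expectation is a PSD matrix. Factor it to define $g_i$, and put $g_i=0$ on null cells. ∎

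## Appendix B. Proofs in Section 4

### B.1 Derivatives of the risk

Each pair $(z_1,z'_j)$ has a density with respect to $P\otimes P$. Hence $R$ is continuous along uniformly bounded sequences of scores that converge in $P\otimes P$-probability.

Let $p_j(S)=e^{S_{1j}}/\sum_le^{S_{1l}}$. For bounded $S$ and $H$, differentiating (1) gives
$$R'(S)[H]=\mathbb E\Big[\sum_jp_j(S)H_{1j}-H_{11}\Big],\qquad \frac{d^2}{dt^2}R(S+tH)=\mathbb E\operatorname{Var}_{j\sim p(S+tH)}(H_{1j}).\tag{3}$$

Given an encoder $f$, call a kernel $H$ *centered* if $\mathbb E_\otimes[H\mid f(z),z']=\mathbb E_\otimes[H\mid z,f(z')]=0$. Equivalently, $\Pi H\Pi=H$. Thus $c_f$ is the orthogonal projection of $r$ onto the centered kernels. Multiplying by a bounded function of $(f(z),f(z'))$ keeps a kernel centered. One such function is
$$w(z,z')=\mathbb E\big[1-p_1(S_f)\mid z_1=z,\ z_1'=z'\big]\in[0,1].$$

**Lemma 3 (First variation).** *If $H$ is bounded and centered, then $R'(S_f)[H]=-\mathbb E_\otimes[w\,c_fH]$.*

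*Proof.* For $j\ge2$, the view $z'_j$ is independent of $(z_1,(z'_l)_{l\ne j})$, and $p_j(S_f)$ depends on it only through $f(z'_j)$. Hence $\mathbb E[p_jH_{1j}]=0$. The remaining terms in (3) equal $-\mathbb E_\otimes[r\,wH]$. Since $wH$ is centered, we may replace $r$ by $c_f$. ∎

Write $d(S,S')^2=\operatorname{Var}_\otimes(S-S')$.

**Lemma 4 (Curvature).** *Suppose $1/B\le r\le B$, and let $S,S'$ be symmetric and bounded in absolute value by $\log B$. Then $t\mapsto R(S'+t(S-S'))$ has second derivative at least $d(S,S')^2/(4B^5)$ on $[0,1]$. In particular,*
$$R(S)+R(S')-2R\Big(\frac{S+S'}2\Big)\ge\frac{d(S,S')^2}{16B^5},\qquad R(S)-R(\log r)\ge\frac{d(S,\log r)^2}{8B^5}.\tag{4}$$

*Proof.* Let $H=S-S'$. The variance in (3) equals $\frac12\sum_{j\ne l}p_jp_l(H_{1j}-H_{1l})^2$, and $p_j\ge1/(B^2K)$. The law of $(z_1,z_1',\dots,z_K')$ has density at least $1/B$ with respect to $P^{\otimes(K+1)}$. So the second derivative is at least
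$$\frac{K-1}{KB^5}\,\mathbb E_\otimes\operatorname{Var}_\otimes(H\mid z).$$
By the Efron–Stein inequality and the symmetry of $H$, we have $\operatorname{Var}_\otimes H\le2\,\mathbb E_\otimes\operatorname{Var}_\otimes(H\mid z)$. This proves the first claim. Integrating it, and using that $\log r$ minimizes $R$, gives (4). ∎

### B.2 Proof of Proposition 1

The kernel $c_f$ is the sum of two conditional expectations of $r$ minus two others, so $|c_f|\le2B$. For $0<t\le1/(2BB_\tau)$, put
$$H=\tau\big(\langle f(z),f(z')\rangle+t\,c_f\big)-S_f,\qquad\theta=\tau'\big(\langle f(z),f(z')\rangle\big).$$
Apply Lemma 2 to $c_f$. The scores of the encoders $(f,\sqrt t\,g_i)$ are uniformly bounded and converge in probability to $S_f+H$. Therefore
$$-\Delta(f)\le R(S_f+H)-R(S_f).$$

Assumption 2 gives $|H|\le B_\tau t|c_f|\le1$ and $|H-t\theta c_f|\le B_\tau t^2c_f^2/2$. Along the segment from $S_f$ to $S_f+H$, all softmax weights are at most $e^2B^2/K$. Since $r\le B$, the second derivative in (3) is at most $C\|H\|^2$ on this segment. For the same reason, $|R'(S_f)[G]|\le C\,\mathbb E_\otimes|G|$ for every bounded $G$. Taylor's formula and Lemma 3, applied to the centered kernel $\theta c_f$, now give
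$$-\Delta(f)\le-t\,\mathbb E_\otimes[w\,\theta\,c_f^2]+Ct^2\|c_f\|^2 .$$

Finally, $\theta\ge1/B_\tau$. Also $w\ge1/(1+B^2)$, because $1-p_1\ge p_2/(p_1+p_2)$. Taking $t$ to be the reciprocal of a sufficiently large polynomial in $B$ and $B_\tau$ proves the claim. ∎

### B.3 Concentration with in-batch negatives

We use the following result [BLM03, Theorem 2]. Let $F$ be a function of independent variables $\xi=(\xi_1,\dots,\xi_K)$, and let $F^{(k)}$ be its value when $\xi_k$ is replaced by an independent copy. Put $V=\sum_k\mathbb E[(F-F^{(k)})_+^2\mid\xi]$. Then, for $\vartheta>0$ and $0<\lambda<1/\vartheta$,
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\frac{\lambda\vartheta}{1-\lambda\vartheta}\log\mathbb Ee^{\lambda V/\vartheta}.\tag{5}$$

Let $\mathbb G(S)=\widehat R(S)-R(S)$.

**Lemma 5 (Increments).** *Under the hypotheses of Lemma 4, for $t>0$, each of the following holds with probability at least $1-2e^{-t}$:*

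*(i)* $|\mathbb G(S)-\mathbb G(S')|\le C\|S-S'\|_\infty\sqrt{t/n}$;

*(ii)* $|\mathbb G(S)-\mathbb G(S')|\le C\big(d(S,S')\sqrt{t/n}+t/n\big)$.

*Proof.* Let $H=S-S'-\mathbb E_\otimes(S-S')$ and $d=\|H\|=d(S,S')$. Then $\|H\|_\infty\le2\|S-S'\|_\infty\le4\log B$. For one batch, let $F=L(S)-L(S')$. Since additive constants cancel in $L$,
$$F=-\sum_jH_{jj}+\frac12\int_0^1\sum_j\big(\mathrm{row}_j(s)+\mathrm{col}_j(s)\big)\,ds .$$
Here $\mathrm{row}_j=\sum_lp_{jl}H_{jl}$, where $p_{jl}\le B^2/K$ are the row-wise softmax weights of $S'+s(S-S')$. The terms $\mathrm{col}_j$ are defined likewise from columns.

*Step 1: replacing one pair.* Replace pair $k$ by an independent copy $(\tilde z_k,\tilde z_k')$. Both before and after the replacement, we bound row $k$ by $|\mathrm{row}_k|\le(B^2/K)\sum_l|H_{kl}|$. For $j\ne k$, write
$$\mathrm{row}_j=\mu_j+p_{jk}(H_{jk}-\mu_j),$$
where $\mu_j$ is the softmax average over $l\neq k$. The replacement leaves $\mu_j$ unchanged, and $|\mu_j|\le(2B^2/K)\sum_l|H_{jl}|$. Columns are treated in the same way. Thus $|F-F^{(k)}|\le C(a_k+\tilde a_k)$, where
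$$a_k=|H_{kk}|+\frac1K\sum_l\big(|H_{kl}|+|H_{lk}|\big)+\frac1{K^2}\sum_{j,l}|H_{jl}|$$
and $\tilde a_k$ is the same expression after the replacement. In particular, $|F-F^{(k)}|\le C\|H\|_\infty$. The bounded differences inequality over all $n$ pairs gives (i).

*Step 2: the variance proxy.* By Cauchy–Schwarz, $V\le C\,\mathbb E[U\mid\xi]$, where
$$U=\sum_k\big[H(z_k,z_k')^2+H(\tilde z_k,\tilde z_k')^2\big]+\frac1{K-1}\sum_{j\ne l}\big[H(z_j,z_l')^2+H(\tilde z_j,z_l')^2+H(z_j,\tilde z_l')^2\big].$$
Each of the three normalized double sums is an average, over shifts $i=1,\dots,K-1$, of sums over the index pairs $(j,j+i\bmod K)$. For a fixed shift, each index pair meets at most two others. The pairs can therefore be split into three groups, each consisting of disjoint pairs.

It follows that $U/11$ is a convex combination of variables $Y$, each a sum of at most $K$ independent terms in $[0,\|H\|_\infty^2]$ with means at most $Bd^2$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathbb Ee^{sY}\le e^{2sKBd^2}$ whenever $0\le s\|H\|_\infty^2\le1$. By Jensen's inequality, $\log\mathbb Ee^{s_0V}\le Cs_0Kd^2$ for some $s_0\geq1/C$.

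*Step 3: conclusion.* Apply (5) to $F$ and to $-F$, with $\vartheta=\lambda/s_0$. This gives $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2Kd^2$ whenever $\lambda^2\le s_0/2$. Summing over the $n/K$ independent batches and applying the Chernoff bound gives (ii). ∎

### B.4 Proof of Theorem 1

Since $\tau(|f(z)|^2)\le\log B$, we have $|f(z)|^2\le B_\tau(\log B+B_\tau)$ on $\mathcal F$. Hence $\|S_f-S_g\|_\infty\le C\|f-g\|_{2,\infty}$ for $f,g\in\mathcal F$. We may assume that $\gamma_n$ is finite. Fix $f_0\in\mathcal F$ with $\Delta(f_0)\le\mathrm{app}+\gamma_n$. Fix $u$ for which the expression in braces defining $\gamma_n$ is at most $\gamma_n$.

*Step 1: a uniform bound.* Let $\pi_k f$ be a nearest point to $f$ in a minimal $u2^{-k}$-net of $\mathcal F$. For $k\ge1$ there are at most $N(u2^{-k})^2$ pairs $(\pi_kf,\pi_{k-1}f)$, each at distance at most $3u2^{-k}$. Apply Lemma 5(i) to each pair with $t=2\log N(u2^{-k})+\log(2^{k+2}/\delta)$, and sum over $k$. With probability at least $1-\delta/2$,
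$$\sup_{f\in\mathcal F}|\mathbb G(S_f)-\mathbb G(S_{\pi_0f})|\le\frac C{\sqrt n}\Big[\int_0^u\sqrt{\log N(v)}\,dv+u\sqrt{\log(2/\delta)}\Big]\le C\gamma_n .$$
Next apply Lemma 5(ii) to the pairs $(\pi_0f,f_0)$ with $t=\log(4N(u)/\delta)$. Note that $d(S_{\pi_0f},S_{f_0})\le d(S_f,S_{f_0})+Cu$. Altogether, with probability at least $1-\delta$,
$$|\mathbb G(S_f)-\mathbb G(S_{f_0})|\le C\big(d(S_f,S_{f_0})\sqrt{\gamma_n}+\gamma_n\big)\quad\text{for all }f\in\mathcal F.$$
Write $d=d(S_{\hat f},S_{f_0})$. Since $\widehat R(S_{\hat f})\le\widehat R(S_{f_0})$, on this event
$$\Delta(\hat f)\le\Delta(f_0)+C(d\sqrt{\gamma_n}+\gamma_n).\tag{6}$$

*Step 2: localization.* If $\tau$ is affine, the midpoint $(S_{\hat f}+S_{f_0})/2$ is the score of the encoder $(\hat f,f_0)/\sqrt2$. Its risk is then at least $R_{\rm enc}$, and (4) gives
$$d^2\le C\big(\Delta(\hat f)+\Delta(f_0)\big).$$
For a general link, the midpoint has risk at least $R_{\rm enc}-\Phi$, so $d^2\le C(\Delta(\hat f)+\Delta(f_0)+2\Phi)$. In either case, substituting into (6) and using the AM–GM inequality gives $\Delta(\hat f)\le C\mathcal E$.

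*Step 3: sufficiency.* Proposition 1 and Lemma 1(b) give $\mathrm{Res}(\hat f)\le C\sqrt{\mathcal E}$ and $\mathrm{Suff}_{\rm kl}(\hat f)\le C\sqrt{\mathcal E}$.

For the other entry of the minimum, let $a=\mathbb E_\otimes(\log r-S_{\hat f})$, so that $|a|\le2\log B$. The kernel $e^{S_{\hat f}+a}$ is a function of $(\hat f(z),z')$. Hence, by (4),
$$\|r-\bar r\|^2\le\|r-e^{S_{\hat f}+a}\|^2\le B^6\,d(S_{\hat f},\log r)^2\le C\big(\Delta(\hat f)+\Phi\big).$$
Lemma 1(b) completes the proof. ∎

### B.5 Proof of Theorem 2

By rescaling the encoders, we may assume $\kappa=1$.

(a) Fix $\rho>0$ and suppose $\mathrm{Res}(f)\ge\rho$. We bound $\Delta(f)$ from below, uniformly in $f$ and $K$.

Whenever $S_f(z_1,z_2')\ge S_f(z_1,z_1')$, we have $1-p_1\ge1/2$. Thus $w\ge U/2$, where
$$U(z,z')=P\{z'':S_f(z,z'')\ge S_f(z,z')\}.$$
For fixed $z$ and $z'\sim P$, the variable $U$ is a p-value: it is at most $t$ with probability at most $t$. Consequently $(P\otimes P)(w<\alpha)\le2\alpha$ for all $\alpha>0$.

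The function $c_f^2$ is at most four times a sum of four conditional expectations of $r^2$. The family $\{c_f^2\}_f$ is therefore uniformly integrable. So there is $\alpha>0$, independent of $f$ and $K$, with $\mathbb E_\otimes[c_f^2\mathbf 1\{w<\alpha\}]\le\rho^2/2$. Hence
$$\mathbb E_\otimes[w\,c_f^2]\ge a:=\alpha\rho^2/2 .$$

By Lemma 2, fix an encoder $g_0$ whose Gram kernel is within $a/(2\|r\|)$ of $r$ in $L^2$. Let $g=g_0-\mathbb E[g_0\mid f]$, and let $H$ be its Gram kernel. Then $H$ is centered, $\|H-c_f\|\le a/(2\|r\|)$, and $|H|\le b:=4\|g_0\|_{2,\infty}^2$. Since $\|c_f\|\le\|r\|$, it follows that $\mathbb E_\otimes[w\,c_fH]\ge a/2$.

The encoder $(f,\sqrt t\,g)$ has score $S_f+tH$. By (3) and Lemma 3,
$$-\Delta(f)\le-ta/2+t^2b^2/2\quad\text{for all }t>0.$$
Hence $\Delta(f)\ge a^2/(8b^2)$, and this bound depends on neither $f$ nor $K$.

Thus $\Delta(f)\to0$ forces $\mathrm{Res}(f)\to0$, uniformly in $f$ and $K$. By Lemma 1(a), $\bar r\to r$ in $L^2$. Since $|t\log t|\le1+t^2$, we conclude that $\mathrm{Suff}_{\rm kl}(f)=\mathbb E_\otimes[r\log r-\bar r\log\bar r]\to0$.

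(b) For $f\in\mathcal F_n$, the batch loss $L(S_f)/K$ lies within $2L_n$ of $\log K$. Hoeffding's inequality over batches and a union bound give $\max_{f\in\mathcal F_n}|\mathbb G(S_f)|\to0$ in probability. The density hypothesis and the continuity of $R$ give $\min_{\mathcal F_n}\Delta\to0$. So $\Delta(\hat f)\to0$ in probability, and (a) applies. ∎

### B.6 Proof of Theorem 3

The best head is $\mathbb E[m\mid f]$. With $v=\Pi m$, the excess risk is therefore $X:=\mathcal R(f)-\epsilon=\|v\|^2$. Since $m=A^*h_\star$, part (b) is Lemma 1(c).

For (a), note that $\Pi T\varphi(z)=\mathbb E[\varphi(z')\mid z]-\mathbb E[\varphi(z')\mid f(z)]$. Pinsker's inequality gives
$$\|\Pi T\varphi\|^2\le2\|\varphi\|_\infty^2\,\mathrm{Suff}_{\rm kl}(f).$$
As $|m|\le B_h$ and $|v|\le2B_h$, we obtain
$$\langle v,Tm\rangle=\langle v,\Pi Tm\rangle\le\sqrt{Xs},\qquad\|Av\|^2=\langle v,\Pi Tv\rangle\le2\sqrt{Xs}.$$
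Jensen's inequality gives $\|h_\star-Am\|^2\le\epsilon$. Therefore
$$X=\langle Av,h_\star\rangle=\langle Av,h_\star-Am\rangle+\langle v,Tm\rangle\le\sqrt{2\epsilon}\,(Xs)^{1/4}+\sqrt{Xs}.$$
If $X>4s$, the last term is below $X/2$, and rearranging gives $X^3\le64\epsilon^2s$. This proves the first inequality. The second follows from $\epsilon^{2/3}s^{1/3}\le(2\epsilon+s)/3$. ∎

### B.7 Proof of Theorem 4

The best head is $\bar m=\mathbb E[m\mid f]$, and $\mathcal R^{\rm cls}(f)=\mathbb E\,\mathrm{KL}(\pi\|m)+\mathbb E\,\mathrm{KL}(m\|\bar m)$. Bounding KL by $\chi^2$ and using Lemma 1(c),
$$\mathbb E\,\mathrm{KL}(m\|\bar m)\le e^b\sum_y\|\Pi A^*\pi_y\|^2\le e^b\,\mathrm{Res}(f)\sum_y\operatorname{Var}\pi_y\le e^b\,\mathrm{Res}(f).$$
This proves the second entry.

For the first entry we use the resampling argument of [LM25], with a multiplicative change of measure in place of Pinsker's inequality. For probability vectors $\pi,\mu,\nu$, the Donsker–Varadhan and Hölder inequalities give, respectively,
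$$\mathrm{KL}(\pi\|\nu)\le4\,\mathrm{KL}(\pi\|\mu)+D_{4/3}(\mu\|\nu),\qquad D_{4/3}(\mu\|\nu)\le2D_2(\mu\|\pi)+D_2(\pi\|\nu).$$
Put $\psi(z,z')=D_{4/3}(m(z')\|m(z))\in[0,b]$. The second inequality shows that $\mathbb E\psi(z,z')\le2\epsilon^{\rm cls}$.

Draw $\tilde z$ from the law of $z$ given $f(z)$, conditionally independently of everything else. Convexity and the first inequality give
$$\mathcal R^{\rm cls}(f)\le\mathbb E\,\mathrm{KL}(\pi(x)\|m(\tilde z))\le4\epsilon^{\rm cls}+\mathbb E\psi(\tilde z,z').$$
The pair $(\tilde z,z')$ has density $\bar r$. Applying Donsker–Varadhan to $-\psi/b$, and using $e^{-t}\le1-t/2$ on $[0,1]$, we get
$$-\frac{\mathbb E\psi(z,z')}b\le\mathrm{Suff}_{\rm kl}(f)-\frac{\mathbb E\psi(\tilde z,z')}{2b}.$$
Hence $\mathbb E\psi(\tilde z,z')\le4\epsilon^{\rm cls}+2b\,\mathrm{Suff}_{\rm kl}(f)$, which completes the proof. ∎

## Appendix C. Proofs in Section 5

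### C.1 Proof of Proposition 2

The function $\varphi(y)=\sqrt2\cos(2\pi y/5)$ has mean zero and norm one, and
$$\langle\log r_0,\varphi\otimes\varphi\rangle=\tfrac15\big(\log11+2\cos(4\pi/5)\log6\big)=-0.1002\ldots<-\tfrac1{10}.$$
The score $S$ of any encoder is PSD. So $H=S-\log r_0-\mathbb E_\otimes(S-\log r_0)$ satisfies $\|H\|\ge\langle H,\varphi\otimes\varphi\rangle>1/10$.

Put $t=1/(10\|H\|)<1$. On 25 equally weighted points, $\|tH\|_\infty\le5\|tH\|=1/2$. Hence $|\log r_0+tH|\le\log9$. By convexity, the optimality of $\log r_0$, and (4) with $B=9$,
$$R(S)-R(\log r_0)\ge R(\log r_0+tH)-R(\log r_0)\ge\frac1{800\cdot9^5}.\qquad∎$$

### C.2 Proof of Theorem 5

In this proof, the constants $c,C>0$ depend only on $K$.

*Step 1: the models.* Let $\eta:\mathbb Z_5\to\mathbb R$ be an odd function with $\|\eta\|_\infty=1$, to be chosen in Step 3. Let $0<\beta\le1/2$. Keep $x$ uniform on $\mathbb Z_5$, and draw $z=(y,\sigma)\in\mathbb Z_5\times\{\pm1\}$ with probability
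$$\tfrac12\,q(y-x)\big(1+\beta\sigma\,\eta(y-x)\big).$$
Then $z$ is uniform, and the density ratio is
$$r_\beta=r_0(y-y')+\beta\big[\sigma k(y-y')+\sigma'k(y'-y)\big]+\beta^2\sigma\sigma'\ell(y-y')\in[\tfrac1{20},5],$$
where
$$k(a)=5\sum_e(q\eta)(e)\,q(e-a),\qquad \ell(a)=5\sum_e(q\eta)(e)\,(q\eta)(e-a).$$
We have $\ell(0)>0$. Also $k\ne0$, because $q$ is positive and has no vanishing Fourier coefficient.

The dihedral group acts on views by $(y,\sigma)\mapsto(y+1,\sigma)$ and $(y,\sigma)\mapsto(-y,-\sigma)$. This action is transitive and preserves $r_\beta$. Write $R_\beta$ for the risk in this model.

*Step 2: optimal encoders exist.* The scores of encoders are exactly the PSD kernels. By convexity, averaging a kernel over the group does not increase $R_\beta$. An invariant kernel has constant row means, and subtracting this constant preserves both the risk and positive semidefiniteness. It therefore suffices to minimize over the closed cone of invariant PSD kernels with zero row means.

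For $S$ in this cone, some row has two entries that differ by at least $\|S\|_\infty$. The loss in (1) is nonnegative, and every value of $(z_1,z_1',z_2')$ has probability at least $c$. Hence $R_\beta(S)\ge c\|S\|_\infty$. Since $R_\beta(0)=\log K$, a minimizer $S_\beta$ exists and satisfies $\|S_\beta\|_\infty\le C$.

The same argument gives an invariant optimal PSD kernel $S^\circ(y,y')$, with zero row means, for the model of Section 5.1. Let $f_\beta$ and $f^\circ$ be encoders into $\mathbb R^{10}$ with these scores, where $f^\circ$ depends only on $y$. The class $\mathcal F=\{f^\circ,f_\beta\}$ has $\mathrm{app}=0$ and satisfies Assumption 1 with $B$ depending only on $K$.

*Step 3: the gradient at $S^\circ$.* Let $M_\beta$ be the symmetric kernel such that $R_\beta'(S^\circ)[H]=\langle M_\beta,H\rangle$ for all symmetric $H$. It commutes with the group action. Decompose $L^2(P)=V\oplus\sigma V$, where $V$ consists of the functions of $y$. The softmax weights of $S^\circ$ do not involve the signs. Averaging over the signs in (3) therefore shows that
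$$M_\beta=\begin{pmatrix}M_0&\beta M_1\\ \beta M_1^*&\beta^2M_2\end{pmatrix}.$$
Here the blocks $M_i$ do not depend on $\beta$, the block $M_1$ is linear in $\eta$, and $M_0$ is the gradient at $S^\circ$ in the model of Section 5.1.

Optimality of $S^\circ$ in that model gives $M_0\succeq0$ and $\langle M_0,S^\circ\rangle=0$. Moreover $M_0\ne0$. Otherwise $S^\circ$ would minimize the risk over all symmetric scores, contradicting Proposition 2.

Write $V=V_0\oplus V_1\oplus V_2$ for the decomposition into the frequencies $0,\pm1,\pm2$. These are absolutely irreducible, pairwise inequivalent representations of the dihedral group, so $M_0$ is scalar on each. It vanishes on $V_0$, because constants do not affect the risk. Hence $M_0=\nu I$ on $V_i$ for some $i\in\{1,2\}$ and $\nu>0$. Let $j=3-i$.

The space $\sigma V_0$ is the sign representation, and $\sigma V_a\cong V_a$ for $a=1,2$. By Schur's lemma, $M_1$ annihilates $\sigma V_0$ and maps $\sigma V_a$ into $V_a$. Its restriction to $\sigma V_j$ lies in a one-dimensional space of maps. Odd functions on $\mathbb Z_5$ form a two-dimensional space, so we can choose $\eta$ to make this restriction zero. The range of $M_1$ then lies in $V_i$. Completing the square gives
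$$M_\beta\succeq-\beta^2\big(\|M_1\|_{\rm op}^2/\nu+\|M_2\|_{\rm op}\big)\,Q,\tag{7}$$
where $Q$ is the orthogonal projection onto $\sigma V$.

*Step 4: proof of (a).* Let $H=S_\beta-S^\circ$, which has mean zero. We have $\langle M_\beta,S^\circ\rangle=0$, $S_\beta\succeq0$ and $QS_\beta Q=QHQ$. So (7) yields
$$-\langle M_\beta,H\rangle\le C\beta^2\operatorname{tr}(QHQ)\le C\beta^2\|QHQ\|.$$
By Lemma 4,
$$0\le\Delta(f^\circ)=R_\beta(S^\circ)-R_\beta(S_\beta)\le C\beta^2\|QHQ\|-c\|H\|^2.\tag{8}$$
It follows that $\|H\|\le C\beta^2$ and $\Delta(f^\circ)\le C\beta^4$.

Since $f^\circ$ is a function of $y$, its projection $\Pi$ satisfies $Q\Pi=Q$. Therefore
$$\|\Pi T\|\ge\|QT\|\ge c\beta,\qquad \mathrm{Res}(f^\circ)\ge\|QTQ\|\ge c\beta^2.$$
Lemma 1(b) gives $\mathrm{Suff}_{\rm kl}(f^\circ)\ge c\beta^2$, and Proposition 1 gives $\Delta(f^\circ)\ge c\beta^4$. Letting $\beta\to0$ proves (a). By (8), we also have $\|QHQ\|\ge c\beta^2$.

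*Step 5: proof of (b).* For one batch, let $W=L(S_\beta)-L(S^\circ)$. Then $|W|\le C\beta^2$ and $|\mathbb EW|\le C\beta^4$. Write $\bar z=(y,-\sigma)$. Since $\|QHQ\|\ge c\beta^2$, there are $z,z'$ with
$$\big|H(z,z')+H(\bar z,\bar z')-H(z,\bar z')-H(\bar z,z')\big|=4\,|(QHQ)(z,z')|\ge c\beta^2 .$$
Compare a batch that begins with $(z,z'),(\bar z,\bar z')$ with the otherwise identical batch that begins with $(z,\bar z'),(\bar z,z')$. Their log-sum-exp terms have the same total, so their values of $W$ differ by at least $c\beta^2$. Each batch has probability at least $c$. Hence $\operatorname{Var}W\ge c\beta^4$.

By the Berry–Esseen theorem, the sum of $n/K$ independent copies of $W$ is positive with probability at least
$$\tfrac12-C\beta^2\sqrt n-C/\sqrt n.$$
Take $\beta^2=c'/\sqrt n$ with $c'$ small. For large $n$, the ERM then selects $f^\circ$ with probability at least $1/3$, and $\mathrm{Suff}_{\rm kl}(f^\circ)\ge c/\sqrt n$. ∎

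### C.3 Proof of Theorem 6

(a) In both constructions below, $h_\star(\pm)=\pm1$ and $h_\star=0$ elsewhere. The encoder merges the views $+$ and $-$ and keeps all other views distinct.

Suppose first that $s_0\ge\epsilon_0$. Let $z=x$ take the values $+,-,\dagger$ with probabilities $s_0/2,\ s_0/2,\ 1-s_0$. Then $\epsilon=0$, $\mathrm{Suff}_{\rm kl}(f)=s_0\log2$ and $\mathcal R(f)=s_0$.

Now suppose that $s_0<\epsilon_0$, and put $t=(s_0/\epsilon_0)^{1/3}$. Let $x$ take the values $+,-,\circ,\dagger$ with probabilities $\epsilon_0/2,\ \epsilon_0/2,\ \epsilon_0t,\ 1-\epsilon_0(1+t)$. Views are generated as follows.

- If $x=\pm$, the view is $x$ with probability $t$ and an erasure symbol otherwise.
- If $x=\circ$, the view is uniform on $\{+,-\}$.
- If $x=\dagger$, the view is $\dagger$.

Then $P(\{+,-\})=2\epsilon_0t$ and $m(\pm)=\pm1/2$. So $\mathcal R(f)-\epsilon=\epsilon_0t/2=\frac12\epsilon_0^{2/3}s_0^{1/3}$, while $\epsilon\le\mathbb Eh_\star^2=\epsilon_0$.

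Given $z=+$, the second view is $+$ with probability $(1+2t)/4$ and $-$ with probability $1/4$. Given only $f(z)$, both probabilities are $(1+t)/4$, and the erasure probability is unchanged. The $\chi^2$-divergence between these two laws is $t^2/(2(1+t))$, and the case $z=-$ is symmetric. Therefore $\mathrm{Suff}_{\rm kl}(f)\le2\epsilon_0t\cdot t^2/2=s_0$.

(b) Let $x$ be a uniform sign, $h_\star(x)=x$ and $a^2=1/(4\sqrt n)$. A view is a pair of signs $(\sigma_1,\sigma_2)$. In model $j\in\{1,2\}$, the sign $\sigma_j$ has conditional mean $ax$, and the other sign is independent and uniform. The density ratio is $r_j=1+a^2\sigma_j\sigma_j'$.

The encoder $f_j=\sqrt{\operatorname{artanh}(a^2)}\,\sigma_j$ has score $\log r_j$ up to an additive constant. So $\mathcal F=\{f_1,f_2\}$ has $\mathrm{app}=\Phi=0$ in both models, and Assumption 1 holds with $B=2$. Selecting the wrong encoder gives excess risk $a^2$.

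The KL divergence between the two laws of the sample is at most
$$n\,\mathbb E_\otimes[(r_1-r_2)^2/r_2]\le4na^4=1/4.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Every rule therefore selects the wrong encoder with probability at least $1/4$ in one of the two models. ∎
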